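# Shared Optimal Values Suffice: Minimax Representation Learning for Multi-Task Linear RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ episodic MDPs of horizon $H$, played concurrently for $T$ episodes with $d$-dimensional features, whose optimal value functions lie in a common $k$-dimensional subspace. Hu et al. (2021) obtained regret $\tilde O(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I)$ under a further condition: the Bellman operators must map *every* rank-$k$ tuple of value functions to within $\mathcal I$ of another such tuple. This can fail when the tasks differ only in dynamics that do not affect reward. We remove the condition. If each task on its own has inherent Bellman error $\mathcal I$, our algorithm attains the same bound plus $\tilde O(M(Hd)^{4/3}T^{1/3})$, even with adversarial initial states. We prove that this rate is minimax optimal in all six parameters, up to logarithmic factors, when $k,H\gtrsim\log d$ and $T\ge H^2d^5/k^3$. The first term is unavoidable even if the subspace is revealed and the transitions are known and deterministic. The upper bound extends to nonlinear classes, where the entropy of the class needed for Bellman completeness enters only at order $T^{1/3}$.

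## 1 Introduction

A standard architecture for multi-task reinforcement learning has one feature extractor and one linear head per task (D'Eramo et al., 2020). It expresses a belief about the solutions of the tasks: their optimal value functions are combinations of a few common features. We ask how much this belief, by itself, helps exploration.

The closest answer is due to Hu et al. (2021). For $M$ tasks with $d$-dimensional features and a shared $k$-dimensional representation, they proved the regret bound

$$\tilde O\big(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I\big).\tag{1}$$

Here $\tilde O$ omits logarithmic factors. Learning the tasks separately costs $\tilde O(HMd\sqrt T+HMT\sqrt d\,\mathcal I)$ (Zanette et al., 2020).

The error $\mathcal I$ in (1), however, measures *joint closure*. Every rank-$k$ tuple of value functions must have Bellman backups of nearly rank $k$, including tuples built on a wrong representation. This restricts the features that representation learning is supposed to discard. Section 2 gives tasks whose optimal values are shared exactly, yet whose joint closure error is nearly $1/2$. To our knowledge, no improvement over separate learning was known from shared optimal values alone.

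We determine the minimax regret in this setting for large $T$.

- **Shared optimal values suffice (Theorem 1).** Suppose each task separately has low inherent Bellman error and the optimal values are approximately of rank $k$. Then (1) holds with an additional term $\tilde O(M(Hd)^{4/3}T^{1/3})$.
- **All three terms of (1) are necessary (Theorem 2).** The first is necessary even when the learner is given the representation. Consequently, once $M\ge d$, revealing the representation improves the minimax regret by at most logarithmic factors.
- **The upper bound holds beyond linear classes (Theorem 3).** The entropy in the $\sqrt T$ term is that of a class containing the optimal values. The entropy of a class containing the Bellman residuals appears only in a $T^{1/3}$ term.

Thus, with many tasks, shared optimal values reduce the regret per task from $Hd\sqrt T$ to $H\sqrt{dkT}$, and no further. This is the geometric mean of the rate without sharing and the rate $Hk\sqrt T$ for a known Bellman-complete representation.

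The difficulty is that a hypothesis has about $k(M+d)$ parameters, while its Bellman residuals have $Md$ unknown parameters. Fitting the residuals by least squares loses the whole gain. We instead test hypotheses in pairs and learn only the *difference* of their residuals. This is cheap when the two hypotheses nearly agree on the visited states. We can enforce such agreement because a learner with small regret predicts the optimal values well along its own trajectories.

## 2 Preliminaries

### 2.1 Multi-Task Linear RL

The $M$ tasks have common, disjoint state layers $\mathcal S_1,\dots,\mathcal S_H$ and a finite action set $\mathcal A$. Put $\mathcal Z_h=\mathcal S_h\times\mathcal A$. Sup-norms at step $h$ are taken over $\mathcal Z_h$. Realized rewards lie in $[-1,1]$, and the action values of every policy lie in $[0,1]$. For an action-value function $f$, write $f(s)=\max_a f(s,a)$. The Bellman operator of task $i$ is $(\mathcal T_h^if)(z)=\mathbb E[R+f(s')\mid z]$.

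In episode $t$, the initial states $s^i_{1t}$ are revealed. They may depend arbitrarily on the past. The learner chooses policies $\pi^i_t$ and observes $M$ conditionally independent trajectories, with state-action pairs $z^i_{ht}=(s^i_{ht},a^i_{ht})$ and rewards $R^i_{ht}$. Its regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M\big(V_1^{i*}-V_1^{\pi^i_t}\big)(s^i_{1t})\le MT .$$

The learner knows features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|_2\le1$. Write $Q_\theta=\phi^\top\theta$. It also knows sets $\mathcal B^i_h$ of parameters satisfying $\|\theta\|_2\le D$ and $\|Q_\theta\|_\infty\le1$, where $D\ge1$ and $\mathcal B^i_{H+1}=\{0\}$. Let

$$\Theta_h=\{(\theta^1,\dots,\theta^M):\ \theta^i\in\mathcal B^i_h,\ \operatorname{rank}[\theta^1,\dots,\theta^M]\le k\}.$$

**Assumption 1 (low inherent Bellman error in each task).** For all $h$, $i$ and $\theta\in\mathcal B^i_{h+1}$, some $u$ with $\|u\|_2\le D$ satisfies $\|Q_u-\mathcal T^i_hQ_\theta\|_\infty\le\mathcal I$.

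**Assumption 2 (shared optimal values).** There is one sequence $\theta^\circ_h\in\Theta_h$ with $\|Q_{\theta^{\circ i}_h}-\mathcal T^i_hQ_{\theta^{\circ i}_{h+1}}\|_\infty\le\mathcal I$ for all $h,i$.

The learner knows $k$, $D$, $T$ and $\mathcal I$. Assumption 1 says nothing about how the tasks are related. For $\mathcal I=0$, Assumption 2 says that $Q^{i*}_h=\phi^\top B_hw^i_h$ for some $B_h\in\mathbb R^{d\times k}$. It also holds if $\Theta_h$ approximates the optimal values uniformly within $\mathcal I/2$.

Joint closure requires every tuple in $\Theta_{h+1}$ to have its backup within $\mathcal I$ of $\Theta_h$. This implies both assumptions: for the second, back up repeatedly from $0$. Hence, after rescaling by a constant, the model of Hu et al. is a special case of ours. The converse fails.

**Example.** Let $H=2$ and let $M=d$ be a power of two.

- The first state has $d$ actions, with features $e_1,\dots,e_d$. Their mean rewards form a rank-$k$ matrix $r\in[0,1]^{d\times M}$.
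- There are two second states, with features $0$ and $e_1$ and no reward.
- In task $i$, action $a$ leads to the latter state exactly when $W_{ai}=1$, where $W$ is a Hadamard matrix.

Both assumptions hold with $\mathcal I=0$, $\mathcal B^i_h=[-1,1]^d$ and $D=2\sqrt d$. The rank-one tuple $(e_1,\dots,e_1)$ has backup $r+(\mathbf 1\mathbf 1^\top+W)/2$. All singular values of $W$ equal $\sqrt d$, so every rank-$k$ matrix differs from this backup by at least $\frac12\sqrt{1-(2k+1)/d}$ in some entry.

### 2.2 Multi-Task RL with General Value Classes

We describe the algorithm for finite classes. The linear case follows by discretization.

Let $\mathcal F_h$ be a finite set of tuples $f_h=(f^1_h,\dots,f^M_h)$ of functions $\mathcal Z_h\to[-1,1]$, with $\mathcal F_{H+1}=\{0\}$. Put $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal P_h=\mathcal F_h\times\mathcal F_{h+1}$. The residual of $p=(f_h,f_{h+1})\in\mathcal P_h$ in task $i$ is

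$$e^i_p=f^i_h-\mathcal T^i_hf^i_{h+1},\qquad |e^i_p|\le3 .$$

Let $\mathcal G$ be a known finite class of real functions on $\bigcup_h\mathcal Z_h$.

**Assumption 3.** (a) For all $h$, $i$ and $p\in\mathcal P_h$, some $g^i_p\in\mathcal G$ satisfies $\|e^i_p-g^i_p\|_\infty\le\mathcal I$. (b) Some $f^\circ\in\mathcal F$ satisfies $\|e^i_{p^\circ}\|_\infty\le\mathcal I$ for all $h,i$, where $p^\circ=(f^\circ_h,f^\circ_{h+1})$.

Let $N=\max_h|\mathcal F_h|$ and $N_0=\max_{h,i}|\{f^i_h:f_h\in\mathcal F_h\}|$. For a failure probability $\delta$, define the joint entropy and the single-task entropy by

$$\Gamma=M+\log(14HN^4/\delta),\qquad \Gamma_0=\log(4HMN_0^2|\mathcal G|/\delta).$$

Only $\Gamma_0$ involves $|\mathcal G|$. Finally, let $d_{\mathcal G}\ge1$ be such that every sequence $z_1,z_2,\dots$ of at most $T$ points in one layer satisfies

$$\sum_tb_t^2\le d_{\mathcal G},\qquad\text{where }\ b_t^2=\min\Big\{1,\ \max_{g\in\mathcal G}\frac{g(z_t)^2}{1+\sum_{\tau<t}g(z_\tau)^2}\Big\}.\tag{2}$$

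This is a standard variant of the eluder dimension (Russo and Van Roy, 2013; Agarwal et al., 2023). In the linear case, $\Gamma=\tilde O(k(M+d))$ and $\Gamma_0,d_{\mathcal G}=\tilde O(d)$. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Related Work

**Multi-task bandits.** Shared linear representations were studied by Yang et al. (2021, 2022) and Hu et al. (2021), and for sequential tasks by Duong et al. (2024, 2026). With $H=1$, joint closure and shared optimal values coincide, so our question does not arise.

**Multi-task RL.** Lu et al. (2022) extend the analysis of Hu et al. to nonlinear representations and retain joint closure. Other works impose shared structure on the transitions (Cheng et al., 2022; Pacchiano et al., 2022) or on the rewards (Guo and Moothedath, 2026). We require neither.

**Realizability and completeness.** Estimating Bellman residuals with an auxiliary class goes back to Antos et al. (2008). The GOLF algorithm (Jin et al., 2021) pays for the entropy of that class in its leading term. Methods based on average Bellman errors avoid this cost (Jiang et al., 2017). Their known regret bounds are at least linear in the Bellman rank (Dong et al., 2020) or grow as $T^{2/3}$ (Liu et al., 2025). The nearest single-task result is that of Wagenmaker and Jamieson (2022), whose leading sample complexity term scales with the entropy of a policy class. It concerns policy identification in exact linear MDPs, with a fixed initial state and an explorability condition.

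**Lower bounds.** Weisz et al. (2021) and Wang et al. (2021) showed that linear $Q^*$ alone is exponentially hard. Taking identical tasks shows that Assumption 1 cannot simply be dropped. Our hard instance adapts their construction from nearly orthogonal vectors and geometrically decaying values. We combine it with the product argument for sparse linear bandits (Lattimore and Szepesvári, 2020, Section 24.3). Our misspecification bound follows Du et al. (2020) and Lattimore et al. (2020).

**Techniques.** We borrow estimation by pairwise tests (Birgé, 2006), testing by betting (Shafer, 2021), variance reduction around reference values (Zhang et al., 2020), and the downweighting of uncertain samples (He et al., 2022). Optimism for the sum of initial values is as in Zanette et al. (2020) and Hu et al. (2021).

## 4 Main Results for Linear RL

### 4.1 Construction of Confidence Sets

For $p=(f_h,f_{h+1})$, the observed temporal difference is

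$$\hat e^i_{ht}(p)=f^i_h(z^i_{ht})-R^i_{ht}-f^i_{h+1}(s^i_{h+1,t}).$$

Its conditional mean is $e^i_p(z^i_{ht})$. If a stake $\hat y$ is fixed before the outcome is seen, the payoff $2\hat y\hat e-\hat y^2$ has mean $e^2-(\hat y-e)^2$. No choice of stakes earns much against $p^\circ$. Stakes close to $e_p$ earn about the sum of squared residuals of $p$.

To find such stakes, we pick a rival $q\in\mathcal P_h$ and forecast the labels $\hat e(p)-\hat e(q)$ online. When $q=p^\circ$, these labels have mean close to $e_p$. The reward cancels, and the only noise comes from $f_{h+1}(s')-f^\circ_{h+1}(s')$. We need a forecaster whose error has no additive term of order $d$ when this noise is small.

**Definition 1.** Put $\alpha_0=32\Gamma_0+2T\mathcal I^2$ and $\beta_0=8\alpha_0$. A forecaster reads $z_1,y_1,\dots,z_T,y_T$, with all $z_t$ in one layer. After reading $z_t$, it outputs a forecast $\hat y_t$ and a weight $\omega_t\in[0,1]$. The weight depends only on $z_1,\dots,z_t$. Round $t$ is *light* if $\omega_t<1/2$ and *heavy* otherwise.

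An *$(\epsilon,K)$-forecaster* has two properties on every sequence. It has at most $K$ light rounds. Moreover, for every $t$ and every $g\in\mathcal G$ with $\sum_{\tau\le t}g(z_\tau)^2\le\beta_0$,

$$\sum_{\tau\le t}\omega_\tau\xi_\tau^2\le4+2\sum_{\tau\le t}\omega_\tau\xi_\tau\nu_\tau+\epsilon\sum_{\tau\le t}\nu_\tau^2,\tag{3}$$

where $\xi_\tau=\hat y_\tau-g(z_\tau)$ and $\nu_\tau=y_\tau-g(z_\tau)$.

**Lemma 1.** For every $\epsilon\in(0,1]$, there is an $(\epsilon,K)$-forecaster with

(a) $K=2d\log(1+TD^2)/\epsilon$, if $\mathcal G\subseteq\{Q_u:\|u\|_2\le2D\}$;

(b) $K=2d_{\mathcal G}\Gamma_0(1+\beta_0)/\epsilon$, for any $\mathcal G$.

We always replace $K$ by $\min\{K,T\}$. For each $h$, $i$ and $p,q\in\mathcal P_h$, run one copy of the forecaster on the inputs $z^i_{ht}$ and labels $\hat e^i_{ht}(p)-\hat e^i_{ht}(q)$. Denote its outputs by $\hat y^i_{ht}(p,q)$ and $\omega^i_{ht}$. The weights do not depend on $(p,q)$.

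Let $f_t=(f_{t,h})_h$ be the hypothesis used in episode $t$. We record its prediction at each visited state, $v^i_{ht}=f^i_{t,h}(s^i_{ht})$, and call it an *anchor*.

Given a radius $\rho$, the confidence set $\mathcal C_t$ consists of all $f\in\mathcal F$ that satisfy the following for every $h$, with $p=(f_h,f_{h+1})$:

$$\max_{i\le M,\ g\in\mathcal G}\ \sum_{\tau<t}\big[2g(z^i_{h\tau})\,\hat e^i_{h\tau}(p)-g(z^i_{h\tau})^2\big]\le\alpha_0,\tag{C1}$$

$$\max_{q\in\mathcal P_h}\ \sum_{\tau<t}\sum_{i=1}^M\omega^i_{h\tau}\big[2\hat y^i_{h\tau}(p,q)\,\hat e^i_{h\tau}(p)-\hat y^i_{h\tau}(p,q)^2\big]\le32\Gamma+2MT\mathcal I^2,\tag{C2}$$

$$\sum_{\tau<t}\sum_{i=1}^M\big|f^i_h(s^i_{h\tau})-v^i_{h\tau}\big|\le\rho.\tag{C3}$$

Condition (C1) is the usual single-task test. Condition (C2) ranges only over rivals, so its threshold is free of $|\mathcal G|$. Condition (C3) keeps the label noise small for any two surviving hypotheses.

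**Lemma 2.** Under Assumption 3, there is an event of probability at least $1-\delta$ on which the following hold for all $t$. The hypothesis $f^\circ$ satisfies (C1) and (C2). If $f$ and $f^\circ$ both belong to $\mathcal C_t$, then for every $h$ and $p=(f_h,f_{h+1})$,

$$\max_i\sum_{\tau<t}g^i_p(z^i_{h\tau})^2\le\beta_0,\qquad \sum_{i=1}^M\ \sum_{\tau<t\text{ heavy}}g^i_p(z^i_{h\tau})^2\le\beta:=C(\Gamma+MT\mathcal I^2+\epsilon\rho).\tag{4}$$

In the linear case with $\mathcal I=0$, summing the first inequality over tasks gives $\tilde O(Md)$. The second gives $\tilde O(Mk+kd+\epsilon\rho)$. Up to the term $\epsilon\rho$, this is the radius that Hu et al. derive from joint closure. Both lemmas are proved in Appendix A.

### 4.2 Algorithm and Regret

**Algorithm 1 (Multi-Task Anchored Tournament).** For $t=1,\dots,T$:

1. Observe the initial states and form $\mathcal C_t$.
2. Choose $f_t\in\arg\max_{f\in\mathcal C_t}\sum_if^i_1(s^i_{1t})$. If $\mathcal C_t$ is empty, choose any $f_t\in\mathcal F$.
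3. In each task $i$, run the policy that is greedy for $f^i_t$.
4. Record the anchors and update the forecasters.

**Proposition 1.** Under Assumption 3, run Algorithm 1 with an $(\epsilon,K)$-forecaster, where $\epsilon\le1$ and $K\le T$. Set

$$\rho=C_0\Big(H\sqrt{Md_{\mathcal G}T\Gamma}+HMT\sqrt{d_{\mathcal G}}\,\mathcal I+HM\sqrt{d_{\mathcal G}\Gamma_0K}+H^2Md_{\mathcal G}T\epsilon\Big),$$

where $C_0$ is a sufficiently large absolute constant. Then $\operatorname{Reg}(T)\le\rho$ with probability at least $1-\delta$.

The proof is an induction over episodes. While $f^\circ$ survives, (4) bounds the Bellman residuals that the algorithm encounters. These residuals bound both the regret and the distance from $f^\circ$ to the anchors. The resulting bound grows only as $\sqrt\rho$, so it is at most $\rho$, and $f^\circ$ survives another episode.

Discretizing the linear classes and choosing $\epsilon=d^{1/3}(HT)^{-2/3}$ gives our main upper bound.

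**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\operatorname{Reg}(T)=\tilde O\Big(HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I+M(Hd)^{4/3}T^{1/3}\Big).$$

The dependence on $D$ and $1/\delta$ is polylogarithmic.

The last term is at most $HMd\sqrt T$ whenever $T\ge H^2d^2$, which is the whole range in which the bound for separate learning is nontrivial. It is at most the first term when $T\ge H^2d^5/k^3$.

The proof uses low rank only through a covering number. If the matrices $B_h$ are known, then $\Gamma=\tilde O(Mk)$ and the second term disappears. For a single task whose optimal parameters are $s$-sparse, the leading term becomes $H\sqrt{sdT}$, with no sparsity assumption on the transitions.

### 4.3 Lower Bound

**Theorem 2.** Let $d\ge3$ and $D=2\sqrt d$. In each case below, there is a family of instances satisfying Assumptions 1 and 2, with a fixed initial state and known deterministic transitions. Every learner has at least the stated expected regret on some member of the family.

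(a) Suppose $C\log d\le k\le d$ and $H\ge C\log d$. Even if $\mathcal I=0$ and the representation is known, the regret is at least
$$c\min\big\{MT,\ HM\sqrt{dkT}/\log^{3/2}d\big\}.$$

(b) Suppose $k\le M$. Even if $\mathcal I=0$, the regret is at least $c\min\{MT,\ Hd\sqrt{kMT}\}$.

(c) Even if $k=1$, the regret is at least $c\min\{MT,\ HMT\mathcal I\sqrt{d/\log(4MT)}\}$.

Part (a) is the new phenomenon. Its building block is a search among $n$ actions in which $Q^*$ needs only $O(\log n)$ features, while Bellman completeness holds with $n$ features. The small representation describes the answer but does not shorten the search. We run about $k/\log d$ searches in parallel and about $H/\log d$ in series. The proof is in Appendix B.

Taking $\delta=1/(MT)$ in Theorem 1 gives the following characterization.

**Corollary 1.** Let $C\log d\le k\le\min\{d,M\}$, $H\ge C\log d$, $D=2\sqrt d$ and $T\ge H^2d^5/k^3$. The minimax expected regret under Assumptions 1 and 2 is

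$$\tilde\Theta\Big(\min\big\{MT,\ HM\sqrt{dkT}+Hd\sqrt{kMT}+HMT\sqrt d\,\mathcal I\big\}\Big).$$

Parts (a) and (b) use reward noise of constant size at every step, which the noise condition of Hu et al. permits. We do not claim that the factor $H$ is optimal when realized returns must lie in $[0,1]$. Nor do we claim part (a) under joint closure.

## 5 Main Results for General Value Classes

Using the second forecaster of Lemma 1 removes linearity altogether.

**Theorem 3.** Under Assumption 3, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\operatorname{Reg}(T)\le C\Big(H\sqrt{Md_{\mathcal G}T\Gamma}+HMT\sqrt{d_{\mathcal G}}\,\mathcal I+MH^{4/3}d_{\mathcal G}\Gamma_0T^{1/3}\Big).$$

The proof is in Appendix C. We note two special cases.

First, suppose the tasks use bounded $k$-dimensional heads on a common feature map from a finite class $\Psi$. Discretizing the heads gives $\Gamma=\tilde O(Mk+\log|\Psi|)$. The leading terms then have the form obtained by Lu et al. (2022), with $d_{\mathcal G}$ in place of their eluder dimension and without joint closure.

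Second, for $M=1$, the leading term is $H\sqrt{d_{\mathcal G}T\log(HN/\delta)}$. The corresponding term for GOLF also contains $\log|\mathcal G|$. That bound is stated for the Bellman eluder dimension, which can be smaller than $d_{\mathcal G}$, so neither result implies the other.

## 6 Conclusion

Shared optimal values are enough for multi-task representation learning to help exploration. Under this assumption the rate (1) is minimax optimal for large $T$, and its dependence on the ambient dimension persists when the representation is known.

Two questions remain. We do not know whether an additional term is necessary when $T<H^2d^5/k^3$. Also, our algorithm searches over a large hypothesis class, as does that of Hu et al., and we give no efficient implementation.

# Appendices

## A Omitted Proofs in Sections 4.1 and 4.2

### A.1 Proof of Lemma 1

**(a)** Write $\phi_t=\phi(z_t)$. Set $\Lambda_1=D^{-2}I$ and

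$$\lambda_t=\min\big\{1,\ \epsilon/\|\phi_t\|^2_{\Lambda_t^{-1}}\big\},\qquad\Lambda_{t+1}=\Lambda_t+\lambda_t\phi_t\phi_t^\top,\qquad\ell_t=\lambda_t\|\phi_t\|^2_{\Lambda_t^{-1}}\le\epsilon ,$$

with $\lambda_t=1$ if $\phi_t=0$. The forecaster outputs

$$\omega_t=\frac{\lambda_t}{1+\ell_t},\qquad\hat y_t=\phi_t^\top\Lambda_t^{-1}\sum_{\tau<t}\lambda_\tau y_\tau\phi_\tau .$$

A light round has $\lambda_t<1$, hence $\ell_t=\epsilon$. The bound on $K$ follows from

$$\sum_t\ell_t\le2\sum_t\log(1+\ell_t)=2\log\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le2d\log(1+TD^2).$$

For $g=Q_u$, put $Z_t=\sum_{\tau<t}\lambda_\tau\nu_\tau\phi_\tau-\Lambda_1u$ and $P_t=Z_t^\top\Lambda_t^{-1}Z_t$. Then $\xi_t=\phi_t^\top\Lambda_t^{-1}Z_t$ and $P_1\le4$. The Sherman–Morrison formula gives

$$P_{t+1}-P_t=2\lambda_t\nu_t\xi_t+\lambda_t\ell_t\nu_t^2-\frac{\lambda_t(\xi_t+\ell_t\nu_t)^2}{1+\ell_t}=\omega_t\big(2\xi_t\nu_t+\ell_t\nu_t^2-\xi_t^2\big).$$

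Summing and using $P_{t+1}\ge0$ proves (3).

**(b)** Put $\zeta^2=\epsilon/(2\Gamma_0)<1$ and take $b_t$ from (2). Set $\omega_t=1$ if $(1+\beta_0)b_t^2\le\zeta^2$, and $\omega_t=0$ otherwise. By (2), there are at most $d_{\mathcal G}(1+\beta_0)/\zeta^2$ light rounds. On them, forecast $0$.

Let $\bar g$ denote $g$ clipped to $[-\zeta,\zeta]$. On heavy rounds, run exponential weights over $\mathcal G$ with learning rate $\Gamma_0$. The forecast $\hat y_t$ is the weighted mean of $\bar g(z_t)$, and the loss of $g$ is $(\hat y_t-y_t)\bar g(z_t)$. These losses lie in an interval of length $2\zeta|\hat y_t-y_t|$.

The standard bound from Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2) gives, with sums over heavy rounds up to $t$,

$$\sum(\hat y_\tau-y_\tau)\big(\hat y_\tau-\bar g(z_\tau)\big)\le\frac{\log|\mathcal G|}{\Gamma_0}+\frac{\Gamma_0}8\sum4\zeta^2(\hat y_\tau-y_\tau)^2 .$$

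If $\sum_{\tau\le t}g(z_\tau)^2\le\beta_0$, then on each heavy round $|g(z_\tau)|\le b_\tau\sqrt{1+\beta_0}\le\zeta$. So clipping has no effect on $g$. Since $\hat y-y=\xi-\nu$, we obtain

$$\sum(\xi_\tau^2-\xi_\tau\nu_\tau)\le1+\frac\epsilon2\sum(\xi_\tau^2+\nu_\tau^2).$$

As $\epsilon\le1$, rearranging gives (3). ∎

### A.2 Failure Event

We use three martingale inequalities. Each holds for all partial sums simultaneously, with probability at least $1-e^{-x}$.

If $\eta_j$ are martingale differences, each conditionally supported in an interval of length $4$, and $c_j$ are predictable, then

$$2\sum c_j\eta_j\le\tfrac14\sum c_j^2+32x.\tag{5}$$

If $Y_j\in[0,L]$ are adapted, with conditional means $\bar Y_j$, then

$$\sum Y_j\le2\sum\bar Y_j+Lx,\tag{6}$$

$$\sum\bar Y_j\le2\sum Y_j+2Lx.\tag{7}$$

All three follow from Ville's inequality. For (5), use $\mathbb E\exp(c_j\eta_j/16)\le\exp(c_j^2/128)$. For (6) and (7), use $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

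By conditional independence, we may reveal the trajectories of an episode one task after another. At step $h$ of task $i$, write $(z,R,s')$ for the transition. For $p=(f_h,f_{h+1})$, define

$$X=f^i_{h+1}(s')-f^{\circ i}_{h+1}(s')\in[-2,2],\qquad\eta=\mathbb E[X\mid z]-X,\qquad\xi=\hat y(p,p^\circ)-g^i_p(z).$$

The quantities $\omega$, $\hat y$ and $\xi$ are determined before $(R,s')$ is drawn. We require the following events.

1. Inequality (5) with $x=\Gamma_0$, noise $\hat e(p)-e^i_p(z)$ and coefficients $\pm g(z)$. The sum is over episodes, for each $h,i,g$ and each pair $(f^i_h,f^i_{h+1})$.
2. Inequality (5) with the same noise and coefficients $\pm\omega\hat y(p,q)$, for each $h,p,q$.
3. Inequality (5) with noise $\eta$ and coefficients $\omega\xi$, inequality (6) for $\eta^2\le16$, and inequality (7) for $|X|\le2$, for each $h,p$.
4. With one whole trajectory as a martingale step: inequality (7) for the sum of absolute residuals of $f_t$ along the trajectory, which is at most $3H$; and inequality (6) for $|f^{\circ i}_h(s^i_{ht})-v^i_{ht}|\le2$, for each $h$.

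In items 2–4, $x=\Gamma$ and the sums run over episodes and tasks. Item 1 contains at most $2HMN_0^2|\mathcal G|$ events, and the other items contain at most $7HN^4$. Hence all of them hold with probability at least $1-\delta$. We work on this event from now on.

### A.3 Proof of Lemma 2

Consider a payoff $S=\sum\omega(2\hat y\hat e-\hat y^2)$ from (C1) or (C2). In (C1), $\omega=1$ and $\hat y=g(z)$. Let $x$ be $\Gamma_0$ or $\Gamma$, respectively. Items 1 and 2 give

$$\Big|S-\sum\omega(2\hat ye-\hat y^2)\Big|\le\tfrac14\sum\omega\hat y^2+32x .$$

For all real $\hat y$ and $e$,

$$2\hat ye-\tfrac34\hat y^2\le2e^2,\qquad 2\hat ye-\tfrac54\hat y^2\ge\tfrac12e^2-\tfrac32(\hat y-e)^2.$$

Therefore

$$S\le2\sum\omega e^2+32x,\qquad\sum\omega e^2\le2S+3\sum\omega(\hat y-e)^2+64x.\tag{8}$$

The first inequality shows that $f^\circ$ satisfies (C1) and (C2).

Now let $f,f^\circ\in\mathcal C_t$ and $p=(f_h,f_{h+1})$. Apply the second inequality to (C1) with $g=g^i_p$. It gives

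$$\sum_{\tau<t}e^i_p(z^i_{h\tau})^2\le128\Gamma_0+7T\mathcal I^2.$$

Since $(g^i_p)^2\le2(e^i_p)^2+2\mathcal I^2$, the first part of (4) follows.

We may therefore apply (3), with comparator $g^i_p$, to the forecaster for $(p,p^\circ)$ in each task. Its label equals $e^i_p(z)-e^i_{p^\circ}(z)+\eta$, so $|\nu-\eta|\le2\mathcal I$.

From here on, sums run over all $i$ and all $\tau<t$. Put $A=\sum\omega\xi^2$. By (3) and item 3,

$$\begin{aligned}A&\le4M+2\sum\omega\xi(\nu-\eta)+2\sum\omega\xi\eta+\epsilon\sum\nu^2\\&\le4M+\big(\tfrac A4+16MT\mathcal I^2\big)+\big(\tfrac A4+32\Gamma\big)+8MT\mathcal I^2+2\epsilon\sum\eta^2 .\end{aligned}$$

Both hypotheses satisfy (C3) at step $h+1$, so $\sum|X|\le2\rho$. For $h=H$ this holds because $X=0$. Also, $\mathbb E[\eta^2\mid z]\le2\mathbb E[|X|\mid z]$. Item 3 now gives

$$\sum\eta^2\le4\sum\mathbb E[|X|\mid z]+16\Gamma\le8\sum|X|+32\Gamma\le16\rho+32\Gamma .$$

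Since $M\le\Gamma$, we conclude that $A\le C(\Gamma+MT\mathcal I^2+\epsilon\rho)$.

Finally, apply the second inequality of (8) to (C2) with $q=p^\circ$. Here $\sum\omega(\hat y-e)^2\le2A+2MT\mathcal I^2$, so

$$\sum\omega e^2\le C(\Gamma+MT\mathcal I^2+\epsilon\rho).$$

On heavy rounds, $(g^i_p)^2\le4\omega(e^i_p)^2+2\mathcal I^2$. This proves the second part of (4). ∎

### A.4 Proof of Proposition 1

We may assume $\Gamma\le MT$, since otherwise $\rho\ge MT$. Clearly $f^\circ\in\mathcal C_1$. Suppose $f^\circ\in\mathcal C_\tau$ for all $\tau\le t$. We show that $\operatorname{Reg}(t)\le\rho$ and $f^\circ\in\mathcal C_{t+1}$.

**Step 1: the residuals encountered.** Let $e^i_{h\tau}$ be the residual of $f_\tau$ at $z^i_{h\tau}$, and put $E=\sum_{\tau\le t}\sum_{i,h}|e^i_{h\tau}|$.

Fix $h$. In each task, split the episodes into the heavy subsequence and the light subsequence. Define $b^i_\tau$ by (2) within the subsequence containing $\tau$. Let $S^i_\tau$ be the sum of $g^i_p(z^i_{h\sigma})^2$ over earlier episodes $\sigma$ of that subsequence, where $p=(f_{\tau,h},f_{\tau,h+1})$. Then

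$$|e^i_{h\tau}|\le\mathcal I+3b^i_\tau\sqrt{1+S^i_\tau}.$$

This follows from (2) if $b^i_\tau<1$, and from $|e^i_{h\tau}|\le3$ otherwise.

Lemma 2 applies to every $f_\tau$ with $\tau\le t$. By (2), (4) and Cauchy–Schwarz,

$$\sum_{(\tau,i)\text{ heavy}}b^i_\tau\sqrt{1+S^i_\tau}\le\sqrt{Md_{\mathcal G}\cdot T(M+\beta)},$$

$$\sum_{(\tau,i)\text{ light}}b^i_\tau\sqrt{1+S^i_\tau}\le M\sqrt{d_{\mathcal G}K(1+\beta_0)}.$$

Sum over $h$ and use $K\le T$. This gives

$$E\le C\big(U+H\sqrt{Md_{\mathcal G}T\epsilon\rho}\big),\tag{9}$$

where $U=H\sqrt{Md_{\mathcal G}T\Gamma}+HMT\sqrt{d_{\mathcal G}}\,\mathcal I+HM\sqrt{d_{\mathcal G}\Gamma_0K}$.

Let $\mathbb E_\tau$ condition on the start of episode $\tau$. Put $\bar E^i_\tau=\mathbb E_\tau\sum_h|e^i_{h\tau}|$ and $\bar E=\sum_{\tau\le t}\sum_i\bar E^i_\tau$. By item 4, $\bar E\le2E+6H\Gamma$.

**Step 2: regret.** Fix $\tau$ and $i$, and drop them from the notation. The policy $\pi$ is greedy, so telescoping the Bellman equation gives

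$$v_h-V^\pi_h(s_h)=\mathbb E_\tau\Big[\sum_{h'\ge h}e_{h'}\ \Big|\ s_h\Big].\tag{10}$$

Backward induction on Assumption 3(b) gives $\|f^{\circ i}_h-Q^{i*}_h\|_\infty\le H\mathcal I$. Since $f^\circ\in\mathcal C_\tau$, optimism yields

$$\sum_iv^i_{1\tau}\ge\sum_iV^{i*}_1(s^i_{1\tau})-MH\mathcal I.$$

Together with (10) at $h=1$, this proves

$$\operatorname{Reg}(t)\le\bar E+MTH\mathcal I.\tag{11}$$

**Step 3: the anchors.** For every state $s$,

$$(V^*_h-V^\pi_h)(s)\ge(Q^*_h-Q^\pi_h)(s,\pi(s))=\mathbb E\big[(V^*_{h+1}-V^\pi_{h+1})(s')\mid s,\pi(s)\big]\ge0 .$$

Hence $\mathbb E_\tau|V^*_h(s_h)-V^\pi_h(s_h)|\le(V^*_1-V^\pi_1)(s_1)$. Using (10) and the triangle inequality,

$$\mathbb E_\tau\big|f^\circ_h(s_h)-v_h\big|\le H\mathcal I+(V^*_1-V^\pi_1)(s_1)+\bar E^i_\tau .$$

Sum over $\tau$ and $i$, then apply (11) and item 4. For every $h$,

$$\sum_{\tau\le t}\sum_i\big|f^{\circ i}_h(s^i_{h\tau})-v^i_{h\tau}\big|\le4\bar E+4MTH\mathcal I+2\Gamma.\tag{12}$$

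**Step 4: closing the induction.** Since $\Gamma\le MT$, we have $H\Gamma\le U$. By (9), the right sides of (11) and (12) are at most

$$C_1\big(U+H\sqrt{Md_{\mathcal G}T\epsilon\rho}\big)\le C_1U+\tfrac12C_1^2H^2Md_{\mathcal G}T\epsilon+\tfrac12\rho .$$

The absolute constant $C_1$ does not depend on $C_0$. For $C_0\ge\max\{2C_1,C_1^2\}$, this is at most $\rho$. Thus $\operatorname{Reg}(t)\le\rho$, and $f^\circ$ satisfies (C3) in episode $t+1$. It satisfies (C1) and (C2) by Lemma 2. ∎

### A.5 Proof of Theorem 1

Every tuple in $\Theta_h$ has the form $(Bw^1,\dots,Bw^M)$, where $B$ has at most $k$ orthonormal columns and $\|w^i\|_2\le D$. Covering $B$ and the $w^i$ separately shows that $\Theta_h$ contains a $1/T$-net, in the norm $\max_i\|\theta^i\|_2$, of log-size $O(k(M+d)\log(2kDT))$.

Each $\mathcal B^i_h$ contains a $1/T$-net of log-size $O(d\log(2DT))$. Round every coordinate of the first net to the corresponding second net. Let $\mathcal F_h$ be the resulting set of tuples of linear functions. Let $\mathcal G$ consist of the functions $Q_u$, with $u$ in a $1/T$-net of the ball of radius $2D$.

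The rounded parameters remain in $\mathcal B^i_h$, so Assumption 1 gives Assumption 3(a) with error $\mathcal I+1/T$. Each $\theta^\circ_h$ moves by at most $2/T$, so Assumption 3(b) holds with error $\mathcal I+4/T$. Moreover, $\Gamma=\tilde O(k(M+d))$ and $\Gamma_0=\tilde O(d)$.

The ratio in (2) is at most $\|\phi_t\|^2_{A_t^{-1}}$, where $A_t=(2D)^{-2}I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that

$$\sum_t\min\big\{1,\|\phi_t\|^2_{A_t^{-1}}\big\}\le2\log\frac{\det A_{T+1}}{\det A_1}.$$

So we may take $d_{\mathcal G}=2d\log(1+4TD^2)$.

Choose $\epsilon=d^{1/3}(HT)^{-2/3}$. If $\epsilon>1$, the claimed bound exceeds $MT$. Otherwise, Lemma 1(a) gives $K=\tilde O(d/\epsilon)$. The last two terms of Proposition 1 are then both $\tilde O(M(Hd)^{4/3}T^{1/3})$. The first two give (1), and the discretization error contributes only $\tilde O(HM\sqrt d)$. ∎

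## B Proof of Theorem 2

For $n\ge2$, there are $n$ unit vectors in $\mathbb R^q$ whose pairwise inner products are at most $2\sqrt{\log n/q}$ in absolute value. This follows by applying Hoeffding's inequality and a union bound to normalized random sign vectors.

### B.1 A Single Search

Let $2\le n\le d$ and $q=\lceil100\log d\rceil+1$. Choose unit vectors $u_1,\dots,u_n\in\mathbb R^{q-1}$ with pairwise inner products in $[-1/5,1/5]$. Put $\psi_a=(\sqrt{3/8},\sqrt{5/8}\,u_a)\in\mathbb R^q$ and $\kappa(a,b)=\langle\psi_a,\psi_b\rangle$. Then

$$\kappa(a,a)=1,\qquad\tfrac14\le\kappa(a,b)\le\tfrac12\quad(a\ne b).$$

Let $L$ be the least positive integer with $4^{1-L}\le2/n$. A *search* consists of $L$ actions $a_1,\dots,a_L\in[n]$. They determine the scales

$$c_1=1,\qquad c_{l+1}=c_l\,\kappa(a_l,a_{l+1})\,\mathbf 1\{a_{l+1}\ne a_l\},$$

so $0\le c_l\le2^{1-l}$. For a hidden label $x\in[n]$, put $\sigma_x=\max_{b\ne x}\kappa(x,b)^2$. The mean rewards are

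$$r_l(x)=c_l(1-\sigma_x)\mathbf 1\{a_l=x\}\quad(l<L),\qquad r_L(x)=c_L\kappa(a_L,x).$$

**Lemma 3.** The optimal action value at step $l$ of a search is $c_l\kappa(a_l,x)$.

*Proof.* The claim holds at $l=L$. Suppose it holds at step $l+1$. Then the best continuation after $a_l$ is worth

$$c_l\max_{b\ne a_l}\kappa(a_l,b)\kappa(b,x).$$

If $a_l\ne x$, the choice $b=x$ gives $c_l\kappa(a_l,x)\ge c_l/4$, and every other choice gives at most $c_l/4$. The immediate reward is zero, so the claim holds. If $a_l=x$, the continuation is worth $c_l\sigma_x$ and the immediate reward is $c_l(1-\sigma_x)$. Their sum is $c_l$. ∎

### B.2 The Hard Instance

Let $1+mn\le d$ and $J=\lfloor H/L\rfloor\ge1$. A task consists of $J$ stages. Each stage runs $m$ searches in parallel, each with its own hidden label. An action belongs to $[n]^m$, with one coordinate per search. The state records the step and the earlier actions of the current stage.

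The mean reward is $\Delta$ times the sum of the $m$ search rewards, where $\Delta\le1/(4Jm)$. It lies in $[0,1/4]$, and the realized reward takes the values $\pm1/2$. The features, padded with zeros, are

$$\phi=\Big(\frac12,\ \frac{c^1_l\,e_{a^1_l}}{2m},\ \dots,\ \frac{c^m_l\,e_{a^m_l}}{2m}\Big).$$

Any leftover steps have one state, no reward, and feature $(1/2,0,\dots,0)$. Take $\mathcal B^i_h=[-1,1]^d$. Since $\|\phi\|_1\le1$, the normalizations on features and parameters hold. Mean rewards are nonnegative, so Lemma 3 shows that all policy values lie in $[0,1/4]$.

**Assumption 1.** Write $\theta=(\theta_0,\theta^1,\dots,\theta^m)$ according to the blocks of $\phi$. Within a stage, the maximum over the next action separates across searches:

$$Q_\theta(s')=\frac{\theta_0}2+\frac1{2m}\sum_{j=1}^mc^j_l\max_b\big[\kappa(a^j_l,b)\mathbf 1\{b\ne a^j_l\}\theta^j_b\big].$$

This is linear in the current feature. At the end of a stage, or at a leftover step, $Q_\theta(s')$ is a constant in $[-1,1]$. The mean reward is linear, with coefficients in $[0,2m\Delta]\subseteq[0,1/2]$. Thus every backup is exactly linear, with coefficients in $[-2,2]$. Assumption 1 holds with $\mathcal I=0$ and $D=2\sqrt d$.

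**Assumption 2.** By Lemma 3, the optimal parameter has entries $\theta^j_a=2m\Delta\langle\psi_a,\psi_{x_j}\rangle$, and $\theta_0$ is twice the optimal value of the later stages. It belongs to $[-1,1]^d$. Each block lies in the column space of the $n\times q$ matrix with rows $\psi_a$. Hence all optimal parameters lie in one subspace of dimension at most $1+mq$. This subspace does not depend on the hidden labels.

**Lemma 4.** Partition the tasks into groups of size at most $G$. Draw labels independently and uniformly for each group, stage and search, and use them in all tasks of that group. For

$$\Delta=\min\Big\{\frac1{4Jm},\ \frac1{14}\sqrt{\frac n{GT}}\Big\},$$

every learner has expected regret at least $MTJm\Delta/8$.

*Proof.* Fix a group, a stage and a search, and condition on all other labels. Let $P_x$ be the law of the interaction when the remaining label is $x$. Let $P_0$ be the law when this search contributes zero to the mean reward.

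Two reward distributions on $\{\pm1/2\}$ with means $r,r'\in[0,1/4]$ have KL divergence at most $6(r-r')^2$. For every action sequence,

$$\frac1n\sum_x\sum_{l\le L}r_l(x)^2\le\frac1n\sum_{l<L}4^{1-l}+4^{1-L}\le\frac4n .$$

The search is run at most $GT$ times. The chain rule therefore gives

$$\frac1n\sum_x\mathrm{KL}(P_0\|P_x)\le\frac{24\Delta^2GT}n.$$

Let $Y_x$ be the fraction of these runs whose first action is $x$, so that $\sum_xY_x=1$. By the inequalities of Pinsker and Jensen,

$$\frac1n\sum_x\mathbb E_xY_x\le\frac1n+\sqrt{\frac{12\Delta^2GT}n}\le\frac34 .$$

Expected regret equals the expected sum of the gaps $V^*_h(s_h)-Q^*_h(s_h,a_h)$. These gaps add across parallel searches. By Lemma 3, a first action other than $x$ contributes at least $\Delta/2$. Each run thus costs at least $\Delta/8$ on average, and there are $MTJm$ runs in total. ∎

### B.3 The Three Bounds

Lemma 4 gives expected regret at least

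$$cM\min\big\{T,\ Jm\sqrt{nT/G}\big\}.\tag{13}$$

**(a)** Take $G=1$, $m=\lfloor(k-1)/q\rfloor$ and $n=\lfloor(d-1)/m\rfloor$. The hypotheses give $m\ge1$, $n\ge2$, and

$$m\ge ck/\log d,\qquad mn\ge cd,\qquad J\ge cH/\log d .$$

The known subspace has dimension at most $1+mq\le k$. Substituting in (13) proves the claim.

**(b)** Take $n=2$, so that $L=1$ and $J=H$. Take $m=\lfloor(d-1)/2\rfloor$ and use $k$ groups, each of size at most $G=2M/k$. There are at most $k$ distinct tasks, so their optimal parameters have rank at most $k$. Again (13) proves the claim.

**(c)** Use one state per step and $n=4MT$ actions. Choose unit vectors $u_a\in\mathbb R^{d-1}$ with pairwise inner products at most $\mu=2\sqrt{\log n/(d-1)}$ in absolute value. Put $\phi(a)=(1/2,u_a/2)$, and let $\mathcal B^i_h$ be the unit ball.

All tasks are identical. At step $h$, the reward is $\Delta\mathbf 1\{a=x_h\}$, where the $x_h$ are independent and uniform, and $\Delta=\min\{\mathcal I/\mu,\ 1/(4H)\}$.

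This reward is within $\Delta\mu\le\mathcal I$ of $\Delta\langle u_a,u_{x_h}\rangle$. Next-state values are constants in $[-1,1]$. So Assumption 1 holds, and Assumption 2 holds with $k=1$ and $\theta^{\circ i}_h=(2(H-h)\Delta,\ 2\Delta u_{x_h})$.

The learner tries at most $MT$ actions at step $h$ and sees only zeros until it tries $x_h$. It therefore never tries $x_h$ with probability at least $3/4$. Its expected regret is at least $\frac34HMT\Delta$. ∎

## C Proof of Theorem 3

Choose $\epsilon=\Gamma_0(HT)^{-2/3}$. If $\epsilon>1$, the claimed bound exceeds $MT$. Otherwise, apply Proposition 1 with the forecaster of Lemma 1(b). The last term of the proposition is

$$H^2Md_{\mathcal G}T\epsilon=MH^{4/3}d_{\mathcal G}\Gamma_0T^{1/3}.$$

It remains to bound $HM\sqrt{d_{\mathcal G}\Gamma_0K}$.

If $T\mathcal I^2\le\Gamma_0$, then $\beta_0\le C\Gamma_0$ and $K\le Cd_{\mathcal G}\Gamma_0(HT)^{2/3}$. The term is then at most $CMH^{4/3}d_{\mathcal G}\Gamma_0T^{1/3}$.

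If $T\mathcal I^2>\Gamma_0$, use $K\le T$. The term is then at most $HMT\sqrt{d_{\mathcal G}}\,\mathcal I$. ∎
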